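# Minimax sup-norm rates for high-dimensional linear models with dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** For regression with time series covariates, Wu and Wu (2016) bounded the sup-norm error of the constrained $\ell_1$ minimization estimator by $(\sigma+R)/\sqrt n$, up to logarithms. Here $\sigma$ is the noise level and $R$ bounds the $\ell_1$ norm of the coefficients. We determine how far this can be improved. The covariates have sub-Weibull dependence-adjusted norms with decay exponent $\alpha>0$, satisfy an extra square-summability condition when $\alpha<1/2$, and have an unknown precision matrix with bounded absolute row sums. Put $\gamma=(1+4\alpha)/(2+4\alpha)$. For $p\ge n^5$ and $\sigma\le R\le n\sigma$, the minimax rate is $\sigma n^{-1/2}+Rn^{-\gamma}$, up to powers of $\log p$. For $s$-sparse coefficients, with $s$ smaller than $n$ by such a power, it is $\sigma n^{-1/2}(1+sn^{-\gamma})$. The sparsity threshold for the parametric rate thus lies strictly between $\sqrt n$ and $n$ for every $\alpha$. The lower bounds already hold for one coefficient and i.i.d. Gaussian errors. The upper bounds are attained by $O(\log n)$ convex programs, tuned with the parameters of the class.

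**Keywords and phrases:** Dantzig selector, dependence-adjusted norm, functional dependence measure, high-dimensional time series, minimax lower bound, recursive regularization.

## 1. Introduction

Suppose that we observe

$$y_t=\mathbf x_t^\top\beta+e_t,\qquad 1\le t\le n, \tag{1.1}$$

where $(\mathbf x_t,e_t)\in\mathbb R^p\times\mathbb R$ is stationary and centered, $\mathbb E(\mathbf x_te_t)=0$ and $p\ge n$. The matrix $\Sigma=\mathbb E(\mathbf x_t\mathbf x_t^\top)$ is unknown. Wu and Wu [20] studied the Dantzig-type estimator [9]

$$\hat\beta^{\rm C}=\arg\min\{|b|_1:\ |X^\top(Y-Xb)|_\infty\le\lambda\}, \tag{1.2}$$

which they call the Clime estimator. For light-tailed, short-range dependent processes with noise level $\sigma$, their Theorem 4 bounds $|\Sigma(\hat\beta^{\rm C}-\beta)|_\infty$ by $(\sigma+|\beta|_1)/\sqrt n$, up to logarithms. The same rate follows for $|\hat\beta^{\rm C}-\beta|_\infty$ if $\Sigma^{-1}$ has bounded absolute row sums. We ask how much of the term $|\beta|_1/\sqrt n$ is unavoidable.

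Much is known for independent data. Lounici [17] obtained sup-norm bounds under a coherence condition. Cai and Guo [8] showed that root-$n$ inference on one coefficient fails in general beyond sparsity $\sqrt n/\log p$, but their obstruction involves rows of $\Sigma^{-1}$ with large $\ell_1$ norm [14]. When these norms are bounded and the design is Gaussian and well conditioned, Bellec and Zhang [4] obtain the sup-norm rate $\sigma\sqrt{\log p/n}$ for sparsity nearly of order $n$. For such designs, Bradic, Fan and Zhu [6] need no sparsity of $\beta$ if $|\beta|_2$ is bounded and the relevant row of $\Sigma^{-1}$ is sparse. For time series, the root-$n$ results in [1, 10] concern sparsity below $\sqrt n$. We know of no earlier result that locates the threshold under serial dependence.

We work with the functional dependence measure of Wu [19]. Let $(\mathbf x_t,e_t)$ be a fixed measurable function of $\mathcal F_t=(\ldots,\varepsilon_{t-1},\varepsilon_t)$, where the $\varepsilon_i$ are i.i.d. For any process $z$ of this form, let $z_t^{(i)}$ be obtained by replacing $\varepsilon_i$ with an independent copy. As in [20], put

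$$\delta_{l,q}(z)=\|z_l-z_l^{(0)}\|_q,\qquad \|z_\cdot\|_{q,\alpha}=\sup_{k\ge0}(k+1)^\alpha\sum_{l\ge k}\delta_{l,q}(z).$$

Fix $\alpha>0$, $\nu\ge1/2$ and $K>0$. We assume that, for all $q\ge2$ and $k\ge 0$,

$$\max_j\|x_{\cdot j}\|_{q,\alpha}\le Kq^\nu,\qquad \|e_\cdot\|_{q,0}\le\sigma Kq^\nu, \tag{1.3}$$

$$\max_j\sum_{l\ge k}\delta_{l,q}(x_{\cdot j})^2\le \frac{K^2q^{2\nu}}{k+1}. \tag{1.4}$$

Condition (1.4) follows from (1.3) when $\alpha\ge1/2$. For any $\alpha$, both conditions on the covariates hold for some $K$ if $\max_j\delta_{l,q}(x_{\cdot j})\le Cq^\nu(l+1)^{-1-\alpha}$.

Write $|||A|||_1$ for the largest absolute column sum of $A$, and fix $M\ge2$. Among the models satisfying (1.3), (1.4) and $|||\Sigma^{-1}|||_1\le M$, let $\mathcal M_1(R)$ consist of those with $|\beta|_1\le R$, and $\mathcal M_0(s)$ of those with at most $s$ nonzero coefficients. Define

$$\gamma=\frac{1+4\alpha}{2+4\alpha}.$$

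For $K$ large enough in terms of $\alpha$, Theorems 2 and 3 give the following minimax rates, up to powers of $\log p$. They apply to both losses $|\hat\beta-\beta|_\infty$ and $|\Sigma(\hat\beta-\beta)|_\infty$.

| Class | Range | Minimax rate |
|---|---|---|
| $\mathcal M_1(R)$ | $\sigma\le R\le n\sigma,\ \ p\ge n^5$ | $\sigma n^{-1/2}+Rn^{-\gamma}$ |
| $\mathcal M_0(s)$ | $2\le s\le n/(C\log^Cp),\ \ p\ge n^3$ | $\sigma n^{-1/2}(1+sn^{-\gamma})$ |

So the factor $|\beta|_1$ in [20] can be divided by $n^{\alpha/(1+2\alpha)}$, and by no larger power of $n$. The parametric rate holds up to sparsity $n^\gamma$, which equals $n^{3/4}$ at $\alpha=1/2$. The Nagaev inequality of [20] takes its i.i.d. form once $\alpha\ge1/2$. In the present problem, no polynomial decay restores the range available for i.i.d. Gaussian designs. Theorem 4 shows that, for the loss $|\Sigma(\hat\beta-\beta)|_\infty$, the improvement is not attained by (1.2) with any $\lambda$ that makes $\beta$ feasible.

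We do not optimize logarithmic factors or adapt to unknown class parameters. The upper bounds need moments of all orders.

Section 2 proves an inequality for the Gram matrix. Section 3 constructs the estimator, and Section 4 gives the lower bounds.

Throughout, $L=\log p$, $|h|_Q=(h^\top Qh)^{1/2}$, and $|A|_\infty$ is the largest absolute entry of $A$. Set

$$m=\lceil n^{1/(1+2\alpha)}\rceil,\qquad \kappa=n^{-\alpha/(1+2\alpha)}=n^{1/2-\gamma}.$$

Then

$$\max(m^{-\alpha},n^{-1/2})\le\kappa\le\sqrt{m/n}\le\sqrt2\,\kappa. \tag{1.5}$$

Constants $C$ depend only on $\alpha,\nu,K$, and on $M$ where it occurs. We write $a\preceq b$ for $a\le CL^Cb$. A bound holds *with high probability* (w.h.p.) if, for any fixed $D$, its constants can be chosen so that it fails with probability at most $p^{-D}$. Polynomially many such bounds, in $p$, can be imposed simultaneously. We write $Z=\mathcal O(b)$ if $\|Z\|_q\le Cq^Cb$ for all $q\ge2$. By Markov's inequality with $q=DL$, this implies $|Z|\preceq b$ w.h.p.

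## 2. Inequalities for Gram matrices under dependence

### 2.1. Moment bounds

Let $\mathcal P_i=\mathbb E(\cdot|\mathcal F_i)-\mathbb E(\cdot|\mathcal F_{i-1})$. For a centered process $z$, put $z_{t,k}=\mathbb E(z_t|\varepsilon_{t-k+1},\ldots,\varepsilon_t)$, with $z_{t,0}=0$. The following estimates are standard; see [16, 19].

**Lemma 1.** *Let $z$ be centered, with values in a Euclidean space. For $q\ge2$ and any interval $I$,*

$$\Big\|\sum_{t\in I}z_t\Big\|_q\le q|I|^{1/2}\sum_{l\ge0}\|\mathcal P_0z_l\|_q,\qquad \Big\|\sum_{t\in I}(z_t-z_{t,k})\Big\|_q\le q|I|^{1/2}\sum_{l\ge k}\delta_{l,q}(z).$$

*Both $\|z_t-z_{t,k}\|_q$ and $\|\mathbb E(z_t|\mathcal F_{t-k})\|_q$ are at most $q(\sum_{l\ge k}\delta_{l,q}(z)^2)^{1/2}$.*

*Proof.* Both $\mathcal P_{t-l}z_t$ and $z_{t,l+1}-z_{t,l}$ are conditional expectations of $z_t-z_t^{(t-l)}$, so their $L^q$ norms are at most $\delta_{l,q}(z)$. Each array is a forward or backward martingale difference sequence in either index. Now use Burkholder's inequality [7] in the form $\|\sum d_i\|_q\le q(\sum\|d_i\|_q^2)^{1/2}$, valid for Hilbert-valued martingale differences. Apply it in $t$ and sum over $l$ for the first two bounds, and apply it in $l$ for the others. □

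Let $G_t=\mathbf x_t\mathbf x_t^\top-\Sigma$. Hölder's inequality gives
$$\delta_{l,q}(zz')\le\|z_0\|_{2q}\delta_{l,2q}(z')+\|z_0'\|_{2q}\delta_{l,2q}(z).$$
Hence, entrywise,

$$\sum_{t\in I}\mathbf x_te_t=\mathcal O(\sigma|I|^{1/2}),\quad \sum_{t\in I}G_t=\mathcal O(|I|^{1/2}),\quad \sum_{t\in I}(G_t-G_{t,m})=\mathcal O(\kappa|I|^{1/2}), \tag{2.1}$$

$$\mathbf x_t-\mathbf x_{t,k}=\mathcal O((k+1)^{-1/2}),\qquad \mathbb E(G_t|\mathcal F_{t-k})=\mathcal O((k+1)^{-1/2}). \tag{2.2}$$

### 2.2. A uniform martingale inequality

The next lemma combines Maurey's sampling argument, as used by Rudelson and Vershynin [18] for independent rows, with the exponential supermartingale of Bercu and Touati [5].

**Lemma 2.** *Let $Q_1,\ldots,Q_k$, $k\le n$, be nonnegative definite $p\times p$ matrices adapted to a filtration $(\mathcal G_i)$, with diagonal entries $\mathcal O(B)$. Write $\mathbb E_i=\mathbb E(\cdot|\mathcal G_{i-1})$. For each $\eta\in(0,1]$, w.h.p., for all $h\in\mathbb R^p$,*

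$$\Big|\sum_i h^\top(Q_i-\mathbb E_iQ_i)h\Big|\le\eta\sum_i h^\top(Q_i+\mathbb E_iQ_i)h+\frac{CL^CB|h|_1^2}{\eta}.$$

*Proof.* Let $Q_i'=Q_i\mathbf 1\{|Q_i|_\infty\le CL^CB\}$. For any $D'$, we can choose $C$ so that $\mathbb P(Q_i'\ne Q_i)\le p^{-D'}$. By Cauchy–Schwarz, $\sum_i\mathbb E|Q_i-Q_i'|_\infty\le CBnp^{(1-D')/2}$. Thus, w.h.p., $Q_i'=Q_i$ for all $i$ and $\sum_i|\mathbb E_i(Q_i-Q_i')|_\infty\le B$. After rescaling, it suffices to treat $B=1$, $|Q_i|_\infty\le1$ and $|h|_1=1$. We compute $\mathbb E_i$ using regular conditional laws.

Given $h$, draw i.i.d. vectors equal to $\operatorname{sign}(h_j)$ times the $j$th unit vector with probability $|h_j|$. Denote expectation over this sampling by $\mathbb E_h$. For $0\le a\le J=\lceil\log_2n\rceil$, let $g_a$ be the mean of the first $n_a=\lceil4^{a+3}L\rceil$ draws.

Fix a nonnegative definite $Q$ with $|Q|_\infty\le1$. Then $\mathbb E_h|g_a-h|_Q\le n_a^{-1/2}$. By the bounded differences inequality, $|g_a-h|_Q\le2^{-a}$ except with probability $\exp(-n_a4^{-a}/8)\le n^{-3}$. Define

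$$c_a(Q)=(|g_a|_Q-2^{-a})_+\in[0,1],\qquad \varphi_a=c_a^2-c_{a-1}^2\quad(a\ge 1).$$

We have $c_0=0$. Outside the exceptional event, $|h|_Q-2^{1-a}\le c_a(Q)\le|h|_Q$. Consequently

$$\mathbb E_h\varphi_a(Q)^2\le64\cdot4^{-a}|h|_Q^2+2n^{-3},\qquad \Big||h|_Q^2-\sum_{a=1}^J\mathbb E_h\varphi_a(Q)\Big|\le\frac5n. \tag{2.3}$$

As $h$ and the draws vary, $\varphi_a$ ranges over a fixed set of at most $(2p)^{n_a}$ functions. For one such function let $d_i=\varphi_a(Q_i)-\mathbb E_i\varphi_a(Q_i)$. The inequality $e^{u-u^2/2}\le1+u+u^2/2$ yields, for every real $\lambda$,

$$\mathbb E\exp\Big\{\lambda\sum_id_i-\frac{\lambda^2}2\sum_i(d_i^2+\mathbb E_id_i^2)\Big\}\le1.$$

Take $\lambda=\pm\lambda_a$ with $\lambda_a=\eta4^a/(96J)$. A union bound shows that, w.h.p., for all $a$ and all these functions,

$$\Big|\sum_id_i\Big|\le\frac{3\lambda_a}2\sum_i\{\varphi_a(Q_i)^2+\mathbb E_i\varphi_a(Q_i)^2\}+\frac{Cn_aL}{\lambda_a}.$$

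On this event, apply $\mathbb E_h$, sum over $a$ and use (2.3). The quadratic terms have total coefficient $\eta$. The remaining terms total at most $C+CL^2J^2/\eta$. □

### 2.3. A localized bound

Let $\hat\Sigma=X^\top X/n$. The entrywise bound (2.1) gives $|w^\top(\hat\Sigma-\Sigma)h|\preceq|w|_1|h|_1/\sqrt n$. We need a bound that is smaller when $w^\top\mathbf x_t$ and $h^\top\mathbf x_t$ have small variances.

**Theorem 1.** *Assume (1.3) and (1.4). Then, w.h.p., for all $w,h\in\mathbb R^p$,*

$$|w^\top(\hat\Sigma-\Sigma)h|\preceq\frac{|w|_\Sigma|h|_1+|w|_1|h|_\Sigma}{\sqrt n}+\frac{|w|_1|h|_1}n. \tag{2.4}$$

*Proof.* Put $\Gamma_k=n^{-1}\sum_{t=1}^n\mathbb E(\mathbf x_t\mathbf x_t^\top|\mathcal F_{t-k})$, so that $\Gamma_0=\hat\Sigma$. Let $k$ run through $0,1,2,4,\ldots$ until it first reaches $n^2$. This takes $J\le CL$ steps. At the last value, $|\Gamma_k-\Sigma|_\infty\preceq1/n$ w.h.p. by (2.2).

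Consider consecutive values $k<k'$. Let $u_t=\mathbf x_{t,k}$ and $v_t=\mathbf x_t-u_t$. Then $u_t$ is independent of $\mathcal F_{t-k}$, and $\mathbb E(h^\top u_t)^2\le|h|_\Sigma^2$. For $l\in\{k,k'\}$,

$$\Gamma_l=\mathbb E(u_0u_0^\top)+\Xi_l+\Xi_l^\top+\Psi_l,$$

where $\Xi_l=n^{-1}\sum_t\mathbb E(u_tv_t^\top|\mathcal F_{t-l})$ and $\Psi_l=n^{-1}\sum_t\mathbb E(v_tv_t^\top|\mathcal F_{t-l})$.

To bound $\Xi_l$ we may assume that $u_t$ is not identically zero. Write $u_t=H\tilde u_t$, where $\tilde u_t$ is a linear function of $u_t$ with identity covariance. Then $|H^\top h|_2\le|h|_\Sigma$. For fixed $j$, the process $z_t=\mathbb E(\tilde u_tv_{tj}|\mathcal F_{t-l})$ is centered. Its projections $\mathcal P_{t-i}z_t$ vanish for $i<l$, and for $i\ge l$,

$$\mathcal P_{t-i}z_t=\mathbb E\{\tilde u_t(x_{tj}-x_{tj}^{(t-i)})\,|\,\mathcal F_{t-i}\}.$$

The coordinates of $\tilde u_t$ are orthonormal given $\mathcal F_{t-i}$. Bessel's and Jensen's inequalities therefore give $\|\mathcal P_{t-i}z_t\|_q\le\delta_{i,q}(x_{\cdot j})$. By Lemma 1, $|n^{-1}\sum_tz_t|_2=\mathcal O(n^{-1/2})$. Hence, w.h.p., for all $h$,

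$$|h^\top\Xi_lh|\preceq|h|_\Sigma|h|_1/\sqrt n. \tag{2.5}$$

Next split the times into residue classes modulo $k'-k$. There are at most $k+1$ classes. In each, apply Lemma 2 to $\mathbb E(v_tv_t^\top|\mathcal F_{t-k})$ with filtration $\mathcal F_{t-k}$. The preceding $\sigma$-field is $\mathcal F_{t-k'}$, and (2.2) allows $B=1/(k+1)$. Summing over the classes gives

$$|h^\top(\Psi_k-\Psi_{k'})h|\le\eta\,h^\top(\Psi_k+\Psi_{k'})h+\frac{CL^C|h|_1^2}{\eta n}. \tag{2.6}$$

Let $\Lambda(h)$ be the maximum of $|h^\top(\Gamma_k-\Sigma)h|$ over our values of $k$. Since $v_t=\mathbf x_t-u_t$, we have $h^\top\Psi_lh\le4|h|_\Sigma^2+2\Lambda(h)$. Telescoping with (2.5) and (2.6),

$$\Lambda(h)\le J\eta\{8|h|_\Sigma^2+4\Lambda(h)\}+CL^C\Big\{\frac{|h|_\Sigma|h|_1}{\sqrt n}+\frac{|h|_1^2}{\eta n}\Big\}.$$

Impose this simultaneously for $\eta=2^{-i}/(8J)$, $0\le i\le\lceil\log_2n\rceil$. As $|h|_\Sigma\le C|h|_1$, some $2^{-i}$ is within a constant factor of $\min\{1,|h|_1/(\sqrt n|h|_\Sigma)\}$. This choice proves (2.4) for $w=h$. In general, normalize $|w|_1=|h|_1=1$ and apply that case to $w+h$ and $w-h$. □

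## 3. A rate-optimal estimator with random design

Let $T=\lceil\log_2n\rceil+1$ and $N=2m\lfloor n/(4m(T+1))\rfloor$. For large $n$, $N$ is of order $n/\log n$. We use the separated segments

$$I_k=\{2kN+1,\ldots,(2k+1)N\},\qquad0\le k\le T,$$

with Gram matrices $\hat\Sigma_k=N^{-1}\sum_{t\in I_k}\mathbf x_t\mathbf x_t^\top$, and the blocks $B_i=\{(i-1)m+1,\ldots,im\}$.

The initial estimate $b_0$ minimizes $|b|_1$ subject to

$$\Big|\sum_{t\in I}\mathbf x_t(y_t-\mathbf x_t^\top b)\Big|_\infty\le\lambda|I|^{1/2}\quad\text{for all }I\in\{I_0,B_1,\ldots,B_{N/m}\}. \tag{3.1}$$

Set $b_0=0$ if there is no feasible point. With $r=1+1/L$ and $\mu_i=2^i\mu_0$, define for $1\le k\le T$

$$b_k=\arg\min_b\Big\{\frac1{2N}\sum_{t\in I_k}(y_t-\mathbf x_t^\top b)^2+\Pi_k(b)\Big\},\qquad \Pi_k(b)=\sum_{i<k}\frac{\mu_i}2|b-b_i|_r^2. \tag{3.2}$$

Our estimator is $\hat\beta=b_T$.

Constraints on several intervals also appear in multiresolution estimation [12]. Here they control the long-run variance of $\mathbf x_t\mathbf x_t^\top(b_0-\beta)$. Scheme (3.2) is an $\ell_r$ version of the recursive regularization of Allen-Zhu [2], which Foster et al. [11] combined with empirical risk minimization for i.i.d. data. The main point of our analysis is that all the stages stay in a region where that long-run variance is small.

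**Theorem 2.** *Assume (1.3), (1.4) and $p\ge n\ge C$. There are choices of $\lambda,\mu_0$, depending only on $n$, $p$ and the parameters of the class, for which the following hold with probability at least $1-1/p$.*

*(i) If $|\beta|_1\le R$, then, without any further condition on $\Sigma$,*

$$|\Sigma(\hat\beta-\beta)|_\infty\preceq\sigma n^{-1/2}+Rn^{-\gamma}.$$

*On $\mathcal M_1(R)$ the same bound holds for $|\hat\beta-\beta|_\infty$.*

*(ii) On $\mathcal M_0(s)$ with $s\le n/(CL^C)$, both losses are $\preceq\sigma n^{-1/2}(1+sn^{-\gamma})$.*

*Proof.* Let $\psi=(\sigma+\kappa R)/\sqrt n$, the rate in (i). By (1.5), $\psi\ge R/n$. We work on the intersection of the high probability events below, with $D$ fixed and large enough.

We use three facts about the $\ell_r$ norm, whose dual exponent is $r'=L+1$:

- $|v|_1\le e|v|_r$ and $|v|_\infty\le|v|_{r'}\le e|v|_\infty$.
- The gradient of $|v|_r^2/2$ has $\ell_{r'}$ norm $|v|_r$.
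- The function $|v|_r^2/2$ is $(r-1)$-strongly convex with respect to $|\cdot|_r$; see [3].

*Step 1: the score of the initial estimate.* By (2.1) we can take $\lambda=CL^C\sigma$ so that $\beta$ satisfies (3.1) w.h.p. Then $h_0=b_0-\beta$ satisfies

$$|h_0|_1\le2R,\qquad|\hat\Sigma_0h_0|_\infty\preceq\sigma/\sqrt n,\qquad|\Sigma h_0|_\infty\preceq(\sigma+R)/\sqrt n. \tag{3.3}$$

Theorem 1, applied on $I_0$ with $w=h=h_0$, gives

$$|h_0|_\Sigma^2\preceq\sigma|h_0|_1/\sqrt n+|h_0|_1^2/n. \tag{3.4}$$

Thus $|h_0|_\Sigma\preceq\sigma+R/\sqrt n$. Applying Theorem 1 again, now with arbitrary $w$, we obtain

$$|w^\top\Sigma h_0|\le\rho|w|_\Sigma+\tau_0|w|_r\qquad\text{for all }w, \tag{3.5}$$

with deterministic $\rho=CL^CR/\sqrt n$ and $\tau_0=CL^C\psi$.

*Step 2: its long-run variance.* Define

$$W_i=m^{-1/2}\sum_{t\in B_i}G_{t,m},\qquad V(h)=\max_j\|(W_1h)_j\|_2.$$

Here $V$ is a deterministic seminorm on $\mathbb R^p$. The centered matrices $W_i$ have entries $\mathcal O(1)$, and those with indices of the same parity are i.i.d.

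Both $b_0$ and $\beta$ satisfy the block constraints. Hence (2.1), (3.3) and (1.5) give, for $1\le i\le N/m$,

$$|W_ih_0|_\infty\le2\lambda+\sqrt m\,|\Sigma h_0|_\infty+CL^C\kappa R\preceq\sigma+\kappa R.$$

For each $j$, apply Lemma 2 with $\eta=1/2$ to the outer products of the $j$th rows of $W_i$, for odd $i\le N/m$. This gives $V(h_0)^2\preceq\max_i|W_ih_0|_\infty^2+R^2m/N$, so

$$V(h_0)\preceq\sigma+\kappa R. \tag{3.6}$$

For every deterministic $w$ we also have

$$V(w)\le\sqrt m\max_j\|x_{0j}\mathbf x_0^\top w\|_2\preceq\sqrt m\,(|w|_\Sigma+|w|_1/n). \tag{3.7}$$

For the last bound, split at $|x_{0j}|=CL^C$, a level exceeded with probability at most $n^{-4}$, and use Hölder's inequality on the upper part.

*Step 3: a fresh segment.* Let $k\ge1$ and let $h$ be $\mathcal F_{(2k-1)N}$-measurable. We claim that, w.h.p.,

$$|(\hat\Sigma_k-\Sigma)h|_\infty\preceq n^{-1/2}\{V(h)+\kappa|h|_1\}, \tag{3.8}$$

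with constants independent of $h$.

By (2.1), replacing $G_t$ with $G_{t,m}$ changes the left side by $\preceq\kappa|h|_1/\sqrt n$. What remains is $\sqrt mN^{-1}\sum_{B_i\subset I_k}W_ih$. These $W_i$ are independent of $h$ because $m\le N$.

For independent centered variables, Rosenthal's inequality holds in the form [15]

$$\Big\|\sum Z_i\Big\|_q\le Cq\Big\{\Big(\sum\|Z_i\|_2^2\Big)^{1/2}+\Big(\sum\|Z_i\|_q^q\Big)^{1/q}\Big\}.$$

Apply it conditionally on $h$ to each coordinate and each parity, with $q$ a large multiple of $L$. Markov's inequality then bounds the remaining term by $\preceq V(h)/\sqrt N+\sqrt m|h|_1/N$. This proves (3.8).

*Step 4: the recursion.* Let $F(b)=|b-\beta|_\Sigma^2/2$, and let $b_k^*$ minimize $F+\Pi_k$. It is $\mathcal F_{(2k-1)N}$-measurable, so we may impose (3.8) for $h=b_k^*-\beta$. Put $\mu_0=\tau^2/\rho^2$, where $\tau\ge\max(\psi,\tau_0)$ is chosen below. We show by induction that

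$$|b_k-b_k^*|_r\le\tau/\mu_{k-1},\qquad1\le k\le T. \tag{3.9}$$

Assume this for all indices less than $k$. We have $\min(F+\Pi_1)\le F(b_0)$. For $1\le i<k$, evaluation at $b_i^*$ gives

$$\min(F+\Pi_{i+1})\le\min(F+\Pi_i)+\tau^2/\mu_{i-1}.$$

Hence $\min(F+\Pi_k)\le F(b_0)+2\rho^2$.

Let $w=b_k^*-b_0$. Since $F(b_k^*)-F(b_0)=w^\top\Sigma h_0+|w|_\Sigma^2/2$, inequality (3.5) implies

$$\tfrac12|w|_\Sigma^2+\tfrac12\mu_0|w|_r^2\le2\rho^2+\rho|w|_\Sigma+\rho\sqrt{\mu_0}\,|w|_r.$$

Completing the squares, we get

$$|w|_\Sigma\le4\rho,\qquad|w|_r\le4\tau/\mu_0=4\rho^2/\tau\preceq R. \tag{3.10}$$

The last bound uses only $\tau\ge R/n$. By (3.6), (3.7) and (1.5),

$$V(h_0+w)+\kappa|h_0+w|_1\preceq\sigma+\kappa R.$$

The gradient of the objective (3.2) at $b_k^*$ equals

$$(\hat\Sigma_k-\Sigma)(h_0+w)-N^{-1}\sum_{t\in I_k}\mathbf x_te_t.$$

By (3.8) and (2.1), its sup-norm is at most $\tau_1=CL^C\psi$, where $C$ does not depend on $\tau$ or $k$. The objective is $\mu_{k-1}/L$-strongly convex, so $|b_k-b_k^*|_r\le eL\tau_1/\mu_{k-1}$. The choice $\tau=\max(\psi,\tau_0,eL\tau_1)\preceq\psi$ completes the induction.

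*Step 5: the final score.* For $1\le k<T$, the minimizing properties of $b_k^*$ and $b_{k+1}^*$ imply $|b_{k+1}^*-b_k|_r\le|b_k^*-b_k|_r$. By (3.9), both $|b_{k+1}^*-b_k|_r$ and $|b_{k+1}^*-b_k^*|_r$ are then at most $4\tau/\mu_k$. Also $|b_1^*-b_0|_r\le4\tau/\mu_0$ by (3.10). Summing a geometric series gives $|b_T^*-b_i|_r\le8\tau/\mu_i$ for $0\le i<T$.

The first-order condition for $b_T^*$ now yields

$$|\Sigma(b_T^*-\beta)|_\infty\le\sum_{i<T}\mu_i|b_T^*-b_i|_r\le8T\tau.$$

Moreover $1/\mu_{T-1}\le\rho^2/(n\tau^2)\preceq1$, so (3.9) gives $|\Sigma(b_T-b_T^*)|_\infty\preceq\tau$. This proves the first claim of (i). The second follows from $|v|_\infty\le M|\Sigma v|_\infty$.

*Step 6: sparse coefficients.* Steps 1–5 used $|\beta|_1\le R$ only through $|h_0|_1\le2R$, and (3.4) did not use it at all. On $\mathcal M_0(s)$, the inequality $|b_0|_1\le|\beta|_1$ implies

$$|h_0|_1^2\le4s|h_0|_2^2\le4sM|h_0|_\Sigma^2.$$

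With (3.4) and $s\le n/(CL^C)$, this gives $|h_0|_1\preceq s\sigma/\sqrt n$. Since $b_0$ does not depend on $R$, we may take $R=CL^Cs\sigma/\sqrt n$ in the preceding steps. This proves (ii). □

## 4. Lower bounds

### 4.1. Arbitrary estimators

The lower bound comes from a slowly varying factor that is spread over many covariates, too weakly for them to be identified. In the response, it looks like a random drift in the first coefficient. We state the result for

$$\ell(\hat\beta)=\min\{|\hat\beta_1-\beta_1|,\ |\Sigma(\hat\beta-\beta)|_\infty\},$$

which is at most either of our two losses.

**Theorem 3.** *Let $K\ge K_0(\alpha)$ and let $n$ be large enough. There is an absolute constant $c>0$ such that the following hold, with infima over all estimators.*

*(i) If $p\ge n^5$ and $\sigma\le R\le n\sigma$, then*

$$\inf_{\hat\beta}\sup_{\mathcal M_1(R)}\mathbb P\{\ell(\hat\beta)\ge c(\sigma n^{-1/2}+Rn^{-\gamma})\}\ge1/3.$$

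*(ii) If $p\ge n^3$ and $2\le s\le n$, then*

$$\inf_{\hat\beta}\sup_{\mathcal M_0(s)}\mathbb P\{\ell(\hat\beta)\ge c\sigma n^{-1/2}(1+sn^{-\gamma})\}\ge1/3.$$

*Both statements remain true if the errors are required to be i.i.d. Gaussian and independent of the covariate process. In (ii), one may also require the spectrum of $\Sigma$ to lie in $[1,3]$.*

*Proof.* It suffices to obtain the two terms of each rate separately. We use Le Cam's argument. If two mixtures of models have $\beta_1=0$ and $\beta_1=\theta_1$, and are within total variation distance $1/3$, then every estimator errs by at least $\theta_1/2$ with probability at least $1/3$ in one of the models.

For the term $\sigma/\sqrt n$, take i.i.d. $N(0,I_p)$ covariates and independent $N(0,\sigma^2)$ errors. Compare $\beta=0$ with $\beta=(\sigma/(4\sqrt n),0,\ldots,0)^\top$. The Kullback–Leibler divergence is $1/32$, and Pinsker's inequality applies.

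*Step 1: construction.* For the other term, choose

$$(k,A)=(n^2,R/2)\ \text{ in case (i)},\qquad(k,A)=\Big(s-1,\frac{\sigma(s-1)}{\sqrt{2n}}\Big)\ \text{ in case (ii)}.$$

In both cases

$$p\ge nk^2,\qquad A^2(n+k)\le\sigma^2k^2. \tag{4.1}$$

Let $\varepsilon_t=(\zeta_t,\xi_t,u_t,w_{t2},\ldots,w_{tp})$ have independent coordinates, where $\zeta_t$ is a uniform sign and the others are standard normal. With $\varrho=1-1/m$, define the stationary processes

$$g_t=\varrho g_{t-1}+\sqrt{1-\varrho^2}\,\xi_t,\qquad f_t=\frac{u_t+\zeta_tg_t}{\sqrt n}.$$

Let $S\subset\{2,\ldots,p\}$ have size $k$, and let $\theta\in\{0,\theta_1\}$ with $\theta_1=An^{-\gamma}/4$. Set

$$x_{t1}=\zeta_t,\qquad x_{tj}=w_{tj}+f_t\mathbf 1\{j\in S\}\quad(j\ge2),$$

$$\beta_1=\theta,\qquad\beta_j=\frac Ak\mathbf 1\{j\in S\}\quad(j\ge 2),\qquad e_t=\frac Ak\Big(\sqrt n\,u_t-\sum_{j\in S}w_{tj}\Big).$$

Substitution in (1.1) gives

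$$y_t=\zeta_t\Big(\theta+\frac A{\sqrt n}g_t\Big)+\frac{A(n+k)}{k\sqrt n}u_t, \tag{4.2}$$

which does not involve $S$.

*Step 2: membership in the class.* The errors are i.i.d. Gaussian with variance $A^2(n+k)/k^2\le\sigma^2$. They are uncorrelated with all the variables $w_{tj}+n^{-1/2}u_t\mathbf 1\{j\in S\}$. These variables and the errors are jointly Gaussian and independent of $(\zeta,g)$. So the error process is independent of the covariate process.

We have $\Sigma=I_p+(2/n)\mathbf 1_S\mathbf 1_S^\top$ and $\Sigma^{-1}=I_p-2(n+2k)^{-1}\mathbf 1_S\mathbf 1_S^\top$. Hence $|||\Sigma^{-1}|||_1\le2$, and the spectrum of $\Sigma$ lies in $[1,3]$ when $k\le n$. The first row of $\Sigma$ is a unit coordinate vector, so $\ell(\hat\beta)=|\hat\beta_1-\theta|$. Also $|\beta|_1\le R$ in case (i), and $\beta$ is $s$-sparse in case (ii).

For every $j$, $\delta_{0,q}(x_{\cdot j})\le6\sqrt q$. For $l\ge1$ the dependence measure vanishes unless $j\in S$. In that case, since $n^{-1/2}\le C_\alpha m^{-1/2-\alpha}$,

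$$\delta_{l,q}(x_{\cdot j})\le\frac{2\sqrt q\,e^{-l/m}}{\sqrt{nm}}\le 2C_\alpha\sqrt q\,m^{-1-\alpha}e^{-l/m}\le C'_\alpha\sqrt q\,(l+1)^{-1-\alpha}.$$

Thus (1.3) and (1.4) hold for $K\ge K_0(\alpha)$.

*Step 3: the factor cannot be detected.* Let $P_\theta$ be the law of the data when $S$ is uniformly random. Let $P_\theta^0$ be obtained by replacing columns $2,\ldots,p$ of $X$ with i.i.d. standard normal entries, independent of everything else. We compare them by the usual second moment method for sparse mixtures, used in regression for example in [8].

Condition on $(\zeta,g,u)$. By (4.2), this fixes $Y$ and the first column of $X$. Given $S$, the other columns are independent Gaussian vectors with identity covariance and means $f\mathbf 1\{j\in S\}$, where $f=(f_1,\ldots,f_n)^\top$. With $S'$ an independent copy of $S$, the conditional $\chi^2$ divergence satisfies

$$1+\chi^2=\mathbb E_{S,S'}\,e^{|f|_2^2|S\cap S'|}\le\Big(1+\frac{k(e^{|f|_2^2}-1)}{p-1}\Big)^k.$$

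The inequality follows by expanding the product over $j\in S$ and using $\mathbb P(U\subset S')\le\{k/(p-1)\}^{|U|}$.

Since $\mathbb E|f|_2^2=2$, we have $|f|_2^2\le\frac12\log n$ with probability at least $1-4/\log n$. On that event, (4.1) gives $1+\chi^2\le e^{2/\sqrt n}$. Therefore $\mathrm{TV}(P_\theta,P_\theta^0)\to0$, uniformly in the parameters.

*Step 4: the drift hides $\theta$.* By (4.2), the data under $P_\theta^0$ are a function of $(g_t+\theta\sqrt n/A)_{t\le n}$ and of independent variables whose law is free of $\theta$. The two values of $\theta$ shift this Gaussian autoregression by $\theta_1\sqrt n/A=\kappa/4$. The chain rule and (1.5) give

$$\mathrm{KL}(P^0_{\theta_1},P^0_0)\le\frac{\kappa^2}{32}\Big\{1+(n-1)\frac{1-\varrho}{1+\varrho}\Big\}\le\frac{\kappa^2}{32}\Big(1+\frac nm\Big)\le\frac1{16}.$$

Hence $\mathrm{TV}(P_{\theta_1},P_0)\le32^{-1/2}+o(1)<1/3$. Finally, $\theta_1=Rn^{-\gamma}/8$ in case (i), and $\theta_1\ge\sigma sn^{-1/2-\gamma}/12$ in case (ii). □

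**Remark 1.** In this construction $(\mathbf x_t)$ is a martingale difference sequence. Its autocovariances and its predictive dependence measures vanish at all positive lags, so neither can determine the rate.

**Remark 2.** The loss in case (ii) is caused by serial dependence alone. By (4.2), $\mathbb E(x_{t1}y_t)=\beta_1$ and $\mathbb E(x_{t1}y_t)^2\le3\sigma^2$. For i.i.d. observations with the same marginal law, $n^{-1}\sum_tx_{t1}y_t$ would estimate $\beta_1$ at rate $\sigma/\sqrt n$ for every $s\le n$.

### 4.2. The Clime estimator

The next result shows that the term $|\beta|_1/\sqrt n$ in Theorem 4 of [20] is attained by the estimator (1.2), even with independent Gaussian data. At $R=\sigma\sqrt n$ and $p=n^5$, for instance, its error divided by $\sigma$ diverges, whereas the corresponding bound in Theorem 2 tends to zero.

**Theorem 4.** *Let $n^5\le p\le e^n$ and $\beta=(R/p)\mathbf 1$. Let the $\mathbf x_t$ be i.i.d. $N(0,\Sigma)$ with $\Sigma=I_p+\mathbf 1\mathbf 1^\top$, so that $|||\Sigma^{-1}|||_1\le2$. With probability tending to one, for every $\lambda\ge|X^\top e|_\infty$, every solution of (1.2) satisfies*

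$$|\Sigma(\hat\beta^{\rm C}-\beta)|_\infty\ge\frac R{16}\sqrt{\frac{\log p}n}.$$

*Proof.* Write the columns of $X$ as $u+w_j$, where $u,w_1,\ldots,w_p$ are independent $N(0,I_n)$ vectors. Let $\bar w=p^{-1}\sum_jw_j$. With probability tending to one, $|u|_2\le2\sqrt n$, $|\bar w|_2\le1$ and $\max_j|w_j|_2\le p$.

We first verify a property of Gaussian polytopes that goes back to Gluskin [13]. For a fixed unit vector $v$ and large $p$,

$$\mathbb P\big(\max_jv^\top w_j<\sqrt L\big)\le\exp(-p^{1/3}).$$

Take a union bound over a $(1/p)$-net of the sphere with at most $(3p)^n$ points. With probability tending to one, $\max_jv^\top w_j\ge\sqrt L-1$ for all unit $v$. The convex hull of the $w_j$ then contains the ball of radius $\sqrt L/2$ about the origin.

Put $d=\sqrt{L/n}/16\le1/16$. For large $n$, the vector $(du+\bar w)/(1-d)$ lies in this ball. It therefore equals $\sum_j\pi_jw_j$ for some probability vector $\pi$. Then $b=(1-d)R\pi$ satisfies $Xb=X\beta$, so $b$ is feasible whenever $\beta$ is. Hence $|\hat\beta^{\rm C}|_1\le(1-d)R$, and

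$$|\Sigma(\hat\beta^{\rm C}-\beta)|_\infty\ge\frac1p\mathbf 1^\top\Sigma(\beta-\hat\beta^{\rm C})=\frac{p+1}p\,(R-\mathbf 1^\top\hat\beta^{\rm C})\ge dR.\qquad\square$$
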